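\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Symmetric B tensors and optimal diagonal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Mei bounded the eigenvalues and operator norms of a B tensor, and the solutions of its complementarity problem, by the diagonal entries alone. We study how far such bounds can be improved. Without symmetry, their upper bounds for the spectral radius and the operator norms are optimal. With symmetry, they can be too large by a power of the dimension. We construct a tensor $\G$ that is entrywise the greatest among all symmetric B$_0$ tensors of order $m$ with diagonal $0<d_1\le\dots\le d_n$. For every diagonal and every $p$-norm, $\G$ gives the best constant in the lower bound for solutions of symmetric B tensor complementarity problems. Although the other tensors in the class may have large negative entries, $\G$ is the unique maximizer of the spectral radius if $\rho(\G)\ge(m+7)d_n$, and of the Z-spectral radius if $\rho_Z(\G)\ge7d_n$. The first threshold must grow linearly in $m$. For every diagonal, the two maxima exceed the values at $\G$ by at most $d_n$, and the largest spectral radius is within absolute constant factors of
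$n^{m-1}d_1+\frac{n}{m-1}\sum_j d_j/j^2+d_n$.
\vspace{3mm}

\noindent{\bf Key words:} B tensor, Symmetric tensor, Spectral radius, Tensor complementarity problem, Optimal bounds.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):} 15A69, 15A18, 15A42, 90C33
\end{abstract}

\section{Introduction}

The size of a solution of a tensor complementarity problem is controlled by operator norms and eigenvalues of the tensor \cite{SQ2017}. These quantities are hard to compute, so it is useful to have classes of tensors for which a few entries give an estimate. B tensors form one such class. They were defined by Song and Qi \cite{SQ2015}, following the B matrices of Pe\~na \cite{P2001}. Qi and Song \cite{QS2014} proved that symmetric B tensors of even order are positive definite, and Yuan and You \cite{YY2014} showed that a nonsymmetric one need not be a P tensor.

Many estimates are now available for these and related tensors. See Ye and Chen \cite{YC2014} and Jin, Kannan and Bai \cite{JKB2015} for intervals containing the H-eigenvalues, Xu, Gu and Huang \cite{XGH2019} for solutions of complementarity problems, and Sharma, Nayak and Singh \cite{SNS2026} for bounds by the trace, the determinant and other invariants. These estimates use information about the off-diagonal entries. Song and Mei \cite{SM2017} obtained bounds that use only the diagonal entries $d_1,\dots,d_n$. For an eigenvalue $\lambda$ (with $m$ even), a Z-eigenvalue $\mu$, and a nonzero solution $x$ of $TCP(\B,q)$, they proved among other things that
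\begin{gather}
|\lambda|<\Big(\sum_{i=1}^n d_i^{\frac1{m-1}}\Big)^{m-1},\qquad
|\mu|<n^{\frac m2-1}\sum_{i=1}^n d_i,\label{SM1}\\
\|(-q)_+\|_\infty<n^{m-1}\big(\max_i d_i\big)\|x\|_\infty^{m-1}.\label{SM2}
\end{gather}
We know of no sharper published bounds of this kind, even for symmetric B tensors.

Our aim is to find the best bounds that the diagonal can give. A rank one tensor shows that the first bound in \eqref{SM1} and the bound \eqref{SM2} cannot be improved for general B tensors. The symmetric case, which contains both examples of \cite{SM2017}, is quite different. There an off-diagonal entry belongs to several rows, and a small diagonal entry in one row constrains all the others. If $0=d_0<d_1\le\dots\le d_n$, the resulting constraint is measured by
\begin{equation}\label{R}
R=\sum_{j=1}^n\frac{n^{m-1}\,(d_j-d_{j-1})}{n^{m-1}-(n-j+1)^{m-1}+1}.
\end{equation}
For symmetric B tensors, $R$ is exactly the best constant in \eqref{SM2}, and it differs from the best bound for $|\lambda|$ by at most $d_n$. In particular, we obtain
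\[
|\lambda|\le n^{m-1}d_1+\Big(\frac n{m-1}+2\Big)d_n,\qquad
|\mu|\le n^{\frac m2}d_1+3d_n,
\]
where the second inequality is for $m\ge4$. Thus the highest power of $n$ multiplies the \emph{smallest} diagonal entry. For $m\ge3$, one small diagonal entry lowers the best bound for $|\lambda|$ from order $n^{m-1}$ to order $n$.

In Section 3, we construct the greatest symmetric B$_0$ tensor $\G$ with a given diagonal. It is a diagonal tensor plus a combination of the partially all one tensors of Qi and Song \cite{QS2014}. They decompose a given tensor into such pieces, whereas we need one combination that lies above the whole class. The inequality $\B\le\G$ does not bound the moduli of the entries of $\B$, so Perron--Frobenius theory does not compare the two spectra. The main step is a comparison of the multilinear forms of $\B$ and $\G$ on vectors that are sufficiently spread out.

In Section 4, we treat operator norms, spectral radii and complementarity problems in turn. Theorem \ref{thm:spec} identifies the best bound for $|\lambda|$ as $\rho(\G)$ whenever $\rho(\G)\ge(m+7)d_n$. This holds, for instance, if $d_n/d_1\le n^{m-1}/(m+7)$. For H-eigenvalues and Z-eigenvalues the corresponding threshold is $7d_n$, but we show that complex eigenvectors require a threshold of order $md_n$. Below the thresholds, we determine the best bounds only up to an additive error $d_n$.

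\section{Preliminaries and basic facts}

Throughout, $m,n\ge2$, $[n]=\{1,\dots,n\}$ and
\[
k=m-1 .
\]
A tensor $\A=(a_J)$ of order $m$ and dimension $n$ has real entries indexed by $J=(j_1,\dots,j_m)\in[n]^m$. It is symmetric if $a_J$ does not depend on the order of the indices. Its $i$th row consists of the entries $a_{iI}$ with $I=(i_2,\dots,i_m)\in[n]^k$. For a vector $x$, we write $x_J=x_{j_1}\cdots x_{j_m}$, $x_I=x_{i_2}\cdots x_{i_m}$ and $x^{[r]}=(x_1^r,\dots,x_n^r)^\top$. Set
\[
(\A x^k)_i=\sum_I a_{iI}x_I,\qquad
\A(u^{1},\dots,u^{m})=\sum_J a_Ju^{1}_{j_1}\cdots u^{m}_{j_m},
\]
and $\A x^m=\A(x,\dots,x)$. Inequalities, moduli and positive parts $x_+$ are taken entrywise. The tensor $\A^-$ has entries $a_J^-=\max\{-a_J,0\}$. We denote the all one vector by $e$, the coordinate vectors by $e_i$, and the all one tensor by $\mathcal E$.

A solution of the tensor complementarity problem $TCP(\A,q)$ is a vector $x\in\mathbb R^n$ with
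\[
x\ge0,\qquad q+\A x^k\ge0,\qquad x^\top(q+\A x^k)=0 .
\]

\begin{definition}[\cite{SQ2015}]
Let $\alpha_i=n^{-k}\sum_I b_{iI}$ be the mean of the $i$th row of $\B$. We call $\B$
\begin{itemize}
\item[(i)] a B$_0$ tensor if $\alpha_i\ge0$ and $\alpha_i\ge b_{iI}$ for all $i$ and all $I\ne(i,\dots,i)$;
\item[(ii)] a B tensor if all these inequalities are strict.
\end{itemize}
\end{definition}

The diagonal entries $d_i=b_{i\cdots i}$ of a B tensor are positive. After relabelling the indices, we always assume that
\[
0<d_1\le d_2\le\dots\le d_n .
\]
Let $\mathfrak S(d)$ be the set of symmetric B$_0$ tensors with diagonal $d$.

\begin{lemma}\label{lem:row}
Let $\B$ be a B$_0$ tensor with diagonal $d$. For $i\in[n]$ and $x\in\mathbb C^n$,
\begin{itemize}
\item[(i)] $\sum_I b^-_{iI}\le d_i$ \emph{(Song and Qi \cite{SQ2015})};
\item[(ii)] $|(\B x^k)_i|\le\alpha_i\|x\|_1^k+2d_i\|x\|_\infty^k$.
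\end{itemize}
\end{lemma}

\begin{proof}
For $I\ne(i,\dots,i)$ we have $\alpha_i-b_{iI}\ge b_{iI}^-\ge0$, and these differences sum to $d_i-\alpha_i\le d_i$. This gives (i), and also $\sum_I|b_{iI}-\alpha_i|\le2d_i$. Part (ii) follows from
$(\B x^k)_i=\alpha_i(e^\top x)^k+\sum_I(b_{iI}-\alpha_i)x_I$.
\end{proof}

\begin{definition}[Qi \cite{Q2005}; see also Lim \cite{L2005}]
Let $\A$ be a tensor.
\begin{itemize}
\item[(i)] If $\A x^k=\lambda x^{[k]}$ for some nonzero $x\in\mathbb C^n$, then $\lambda$ is an eigenvalue of $\A$. It is an H-eigenvalue if $x$ can be chosen real.
\item[(ii)] If $\A x^k=\mu x$ for some $x\in\mathbb C^n$ with $x^\top x=1$, then $\mu$ is an E-eigenvalue of $\A$. It is a Z-eigenvalue if $x$ can be chosen real.
\end{itemize}
\end{definition}

The spectral radius $\rho(\A)$ is the largest modulus of an eigenvalue. It is continuous in $\A$, because the eigenvalues are the roots of a monic polynomial whose coefficients are polynomials in the entries \cite{Q2005,HHLQ2013}. For symmetric $\A$, the largest modulus of a Z-eigenvalue is $\rho_Z(\A)=\max\{|\A x^m|:x\in\mathbb R^n,\ \|x\|_2=1\}$, which is also continuous. The best diagonal bounds in the symmetric case are
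\[
\Lambda(d)=\sup_{\B\in\mathfrak S(d)}\rho(\B),\qquad
\Lambda_Z(d)=\sup_{\B\in\mathfrak S(d)}\rho_Z(\B).
\]
Let $\mathcal D$ be the diagonal tensor with diagonal $d$. If $\B$ is a B$_0$ tensor with diagonal $d$, then
\begin{equation}\label{approx}
(1-t)\B+t\mathcal D\qquad(0<t\le1)
\end{equation}
is a B tensor with the same diagonal, and it is symmetric if $\B$ is. So the suprema considered in this paper are the same for B tensors as for B$_0$ tensors.

As in \cite{SM2017}, define on $\mathbb R^n$ the operators $T_\A(x)=\|x\|_2^{2-m}\A x^k$, with $T_\A(0)=0$, and $F_\A(x)=(\A x^k)^{[1/k]}$. Whenever $F_\A$ appears, $m$ is assumed to be even. For $1\le p\le\infty$, the norm of such an operator is $\|T\|_p=\max_{\|x\|_p=1}\|T(x)\|_p$.

We use the following standard facts about nonnegative tensors.

\begin{lemma}[\cite{CPZ2008,CPZ2013,Q2013}]\label{lem:PF}
Let $\A$ be a symmetric tensor with positive entries.
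\begin{itemize}
\item[(i)] We have
\[
\rho(\A)=\max_{z\ge0,\,z\ne0}\frac{\A z^m}{\|z\|_m^m},\qquad
\rho_Z(\A)=\max_{z\ge0,\,z\ne0}\frac{\A z^m}{\|z\|_2^m}.
\]
Every maximizer is a positive vector, and $\rho(\A)$ is an H-eigenvalue.
\item[(ii)] If $z>0$ and $\A z^k\le cz^{[k]}$, then $\rho(\A)\le c$.
\end{itemize}
\end{lemma}

The positivity in (i) is easy to see directly. Raising a zero coordinate to $t$ increases the numerator by order $t$ and the denominator by $O(t^2)$.

\begin{lemma}\label{lem:schur}
Let $\A\ge0$ be symmetric with all row sums at most $c$. For $z\ge0$ and $1\le r\le\infty$,
\[
\|\A z^k\|_r\le c\|z^{[k]}\|_r\quad\text{and}\quad \A z^m\le c\|z\|_m^m .
\]
\end{lemma}

\begin{proof}
Let $C$ be the matrix with entries $\sum_{i_3,\dots,i_m}a_{iji_3\cdots i_m}$. Symmetry and the arithmetic--geometric mean inequality give $\A z^k\le Cz^{[k]}$. The row and column sums of $C$ are at most $c$, so its $r$-norm is at most $c$. The second claim follows from the case $r=m/k$ and H\"older's inequality.
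\end{proof}

\section{There is a greatest symmetric B$_0$ tensor}

We first settle the case without symmetry.

\begin{example}\label{ex:nonsym}
Let $\mathcal U$ have entries $u_{iI}=d_i$. This tensor shows that, for every $d$, the upper bounds in \cite[Theorems 4.1, 4.2, 4.4(i)]{SM2017} and the constants in \cite[Theorem 4.6(i),(ii)]{SM2017} are optimal over all B tensors with diagonal $d$.
\end{example}

\begin{proof}
Clearly $\mathcal U$ is a B$_0$ tensor, and $\mathcal Ux^k=(e^\top x)^kd$. The vector $d^{[1/k]}$ is an eigenvector with eigenvalue $(\sum_id_i^{1/k})^k$. Evaluating at $e$ gives
\[
\|T_{\mathcal U}\|_p\ge n^{\frac m2-\frac1p}\|d\|_p,\qquad
\|F_{\mathcal U}\|_p\ge n^{1-\frac1p}\|d^{[1/k]}\|_p .
\]
Also, $e$ solves $TCP(\mathcal U,q)$ for $q=-n^kd$, and the ratio $\|(-q)_+\|_p/\|e\|_p^k$ equals $n^kd_n$ for $p=\infty$ and $n^{k/2}\|d\|_2$ for $p=2$. These are the constants in the cited theorems. Now apply \eqref{approx}.
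\end{proof}

To define the symmetric counterpart of $\mathcal U$, put $d_0=0$ and
\begin{equation}\label{gamma}
\delta_j=d_j-d_{j-1},\qquad N_j=n^k-(n-j+1)^k+1,\qquad
\gamma_i=\sum_{j=1}^i\frac{\delta_j}{N_j}.
\end{equation}
Then $1=N_1<\dots<N_n=n^k$, so $d_1=\gamma_1\le\dots\le\gamma_n$ and $\gamma_i\le d_i$. The number in \eqref{R} is $R=n^k\gamma_n$. Let $\G=\G(d)$ be the positive symmetric tensor with entries
\begin{equation}\label{G}
g_J=\begin{cases}
d_i,&J=(i,\dots,i),\\
\min\{\gamma_{j_1},\dots,\gamma_{j_m}\},&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:great}
The tensor $\G$ belongs to $\mathfrak S(d)$, and its $i$th row has mean $\gamma_i$. Every $\B\in\mathfrak S(d)$ satisfies $\B\le\G$, and its row means satisfy $\alpha_i\le\gamma_i$.
\end{theorem}

\begin{proof}
For $y\in\mathbb R^n$, define
\[
\Phi_i(y)=y_i+\sum_I\max\{0,\ y_i-y_{i_2},\dots,\ y_i-y_{i_m}\}.
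\]
When $y=\gamma$, the term indexed by $I$ is the sum of $\delta_j/N_j$ over $\min I<j\le i$. Exactly $N_j-1$ tuples $I$ have $\min I<j$. Hence
\[
\Phi_i(\gamma)=\gamma_i+\sum_{j\le i}(N_j-1)\frac{\delta_j}{N_j}=d_i .
\]
It follows that
$\sum_I(\gamma_i-g_{iI})=(\gamma_i-d_i)+(\Phi_i(\gamma)-\gamma_i)=0$.
So the $i$th row of $\G$ has mean $\gamma_i$, and \eqref{G} shows that $\G\in\mathfrak S(d)$.

Now let $\B\in\mathfrak S(d)$. By symmetry, an off-diagonal entry $b_J$ occurs in each of the rows $j_1,\dots,j_m$. Thus
\begin{equation}\label{min}
b_J\le\min\{\alpha_{j_1},\dots,\alpha_{j_m}\},
\end{equation}
and therefore
\[
\Phi_i(\alpha)\le\alpha_i+\sum_{I\ne(i,\dots,i)}(\alpha_i-b_{iI})=d_i=\Phi_i(\gamma).
\]
Choose $i$ to maximize $\alpha_i-\gamma_i$. Then $\alpha_i-\alpha_j\ge\gamma_i-\gamma_j$ for every $j$, so
\[
\alpha_i-\gamma_i\le\Phi_i(\alpha)-\Phi_i(\gamma)\le0 .
\]
Hence $\alpha\le\gamma$, and \eqref{min} gives $\B\le\G$.
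\end{proof}

Write $\omega_j=n^k/N_j$, so that $\omega_1=n^k$ and $R=\sum_j\omega_j\delta_j$.

\begin{lemma}\label{lem:est}
The following estimates hold.
\begin{itemize}
\item[(i)] $\omega_j\ge\max\{1,\frac n{kj}\}$ for all $j$, and $\omega_j\le\min\{\frac n{j-1},\,1+\frac n{k(j-1)}\}$ for $j\ge2$.
\item[(ii)] $d_i/d_n\le\gamma_i/\gamma_n$ for all $i$.
\item[(iii)] The largest row sum of $\G$ is $R$, and the average row sum is at least $R-d_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $t=(j-1)/n$, we have $1/\omega_j=1-(1-t)^k+n^{-k}$. The claims follow from $N_j\le n^k$, $n^{-k}\le k/n$ and
\[
\max\Big\{t,\frac{kt}{1+kt}\Big\}\le1-(1-t)^k\le kt .
\]

(ii) The ratio $\gamma_i/d_i$ is the average of $1/N_1,\dots,1/N_i$ with weights $\delta_1,\dots,\delta_i$. Since $N_j$ increases, this ratio is nonincreasing in $i$.

(iii) The row sums are $n^k\gamma_i$. By (i),
\[
R-\frac1n\sum_in^k\gamma_i=\sum_j\frac{j-1}n\,\omega_j\delta_j\le d_n.\qedhere
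\]
\end{proof}

Negative entries of $\B$ can increase the modulus of its multilinear form when the phases of the vectors disagree. The next theorem shows that, for vectors that are spread out, this disagreement costs more than it gains. The proof compares both effects with a rank one tensor lying below $\G$, in the spirit of Doeblin's minorization for Markov chains.

\begin{theorem}\label{thm:dom}
Let $\B\in\mathfrak S(d)$ and $z\in[0,1]^n$. Let $u^1,\dots,u^m\in\mathbb C^n$ satisfy $|u^l|=z$ for all $l$. Put $\kappa=1$ if all the $u^l$ are real, and $\kappa=m+1$ otherwise. If
\begin{equation}\label{spread}
\gamma_n\|z\|_1^k\ge(\kappa+4)d_n,
\end{equation}
then $|\B(u^1,\dots,u^m)|\le\G z^m$. Equality implies $\B z^m=\G z^m$.
\end{theorem}

\begin{proof}
\emph{Step 1: a rank one tensor below $\G$.} Let $h$ be the largest $j\in[n]$ with $k(j-1)\le n$. Put
\[
v_i=\min\{1,\gamma_i/\gamma_h\},\qquad w_i=v_iz_i,\qquad W=\sum_iw_i .
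\]
We have $g_J\ge\min_l\gamma_{j_l}\ge\gamma_hv_J$ for every $J$. Also $v_i\ge\gamma_i/\gamma_n\ge d_i/d_n$ by Lemma \ref{lem:est}(ii). Thus
\begin{equation}\label{minor}
g_Jz_J\ge\gamma_hw_J,\qquad d_iz_i\le d_nw_i .
\end{equation}
Since $W\le\|z\|_1\le n$ and $\|z\|_1-W\le\sum_i(1-v_i)$, Lemma \ref{lem:est}(i) gives
\begin{align*}
\gamma_n\|z\|_1^k-\gamma_hW^k
&\le n^k(\gamma_n-\gamma_h)+kn^{k-1}\sum_{i\le h}(\gamma_h-\gamma_i)\\
&=\sum_{j=2}^n\min\Big\{1,\frac{k(j-1)}n\Big\}\omega_j\delta_j
\le2(d_n-d_1).
\end{align*}
Together with \eqref{spread}, this yields
\begin{equation}\label{mass}
\gamma_hW^k>(\kappa+2)d_n .
\end{equation}

\emph{Step 2: normalizing the phases.} Write $u^l_i=z_i\zeta_{l,i}$ with $|\zeta_{l,i}|=1$. After multiplying each $u^l$ by a number of modulus one, we may assume that
\[
\sum_iw_i\zeta_{l,i}=\tau_lW\quad\text{with }0\le\tau_l\le1 .
\]
Choose $\zeta_0$ of modulus one such that $\zeta_0\B(u^1,\dots,u^m)\ge0$. In the real case, all these numbers of modulus one are taken in $\{1,-1\}$. Define
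\[
c_J=\re(\zeta_0\zeta_{1,j_1}\cdots\zeta_{m,j_m}),\qquad
\sigma=(1-\re\zeta_0)+\sum_{l=1}^m(1-\tau_l).
\]
Then $|\B(u^1,\dots,u^m)|=\sum_Jb_Jc_Jz_J$. For $-1\le c\le1$ we have
\[
2(g_J-b_Jc)\ge(g_J-b_J^-)(1-c).
\]
Indeed, both sides are affine in $c$, and the cases $c=\pm1$ say that $-b_J^-\le b_J\le g_J$. Summing, we obtain
\begin{equation}\label{split}
2\big(\G z^m-|\B(u^1,\dots,u^m)|\big)\ge X-Y,
\end{equation}
where $X=\sum_Jg_Jz_J(1-c_J)$ and $Y=\sum_Jb_J^-z_J(1-c_J)$.

\emph{Step 3: a lower bound for $X$.} We have $\tau_1\cdots\tau_m\re\zeta_0\le\exp(-\sigma)$. This is clear if $\re\zeta_0<0$, and otherwise it follows from $t\le\exp(t-1)$. By \eqref{minor},
\begin{equation}\label{X}
X\ge\gamma_hW^m(1-\tau_1\cdots\tau_m\re\zeta_0)
\ge\gamma_hW^m\frac\sigma{1+\sigma}.
\end{equation}

\emph{Step 4: an upper bound for $Y$.} For every $J$,
\[
1-c_J\le\kappa\Big[(1-\re\zeta_0)+\sum_{l=1}^m(1-\re\zeta_{l,j_l})\Big].
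\]
In the real case this holds because a negative product has a negative factor. In the complex case, use $1-\re\zeta=\frac12|1-\zeta|^2$ and $|1-\zeta\zeta'|\le|1-\zeta|+|1-\zeta'|$ for numbers of modulus one, and then the Cauchy--Schwarz inequality.

For each position $l$ and index $i$, symmetry, Lemma \ref{lem:row}(i) and \eqref{minor} give
\[
\sum_{J:\,j_l=i}b_J^-z_J\le d_iz_i\le d_nw_i .
\]
Hence $Y\le\kappa\sigma d_nW$. Since $1-c_J\le2$, we also have $Y\le2d_nW$. Adding the first inequality to $\sigma$ times the second gives
\begin{equation}\label{Y}
Y\le(\kappa+2)d_nW\frac\sigma{1+\sigma}.
\end{equation}

By \eqref{mass}, \eqref{X} and \eqref{Y}, we have $X\ge Y$, with strict inequality if $\sigma>0$. So \eqref{split} proves the asserted inequality. If equality holds, then $\sigma=0$. In that case $c_J=1$ whenever $z_J\ne0$, and thus $|\B(u^1,\dots,u^m)|=\B z^m$.
\end{proof}

\section{Optimal bounds for symmetric B tensors}

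Two consequences of \eqref{G} and Lemma \ref{lem:est}(iii) will be used repeatedly. For $z\ge0$ and $1\le r\le\infty$,
\begin{gather}
\G z^k\le\gamma_n\|z\|_1^k\,e+d_nz^{[k]},\label{up}\\
\|\G e^k\|_r\ge n^{\frac1r}(R-d_n),\qquad \G e^m\ge n(R-d_n).\label{low}
\end{gather}

We begin with the operator norms. The tensor $\G$ gives their exact maxima over the nonnegative members of $\mathfrak S(d)$. For the norms in (ii) and (iii) below, allowing negative entries costs at most $d_n$, and hence at most a factor of two.

\begin{theorem}\label{thm:norm}
Let $\B\in\mathfrak S(d)$ and $1\le p\le\infty$.
\begin{itemize}
\item[(i)] If $\B\ge0$, then $\|T_\B\|_p\le\|T_\G\|_p$ and $\|F_\B\|_p\le\|F_\G\|_p$.
\item[(ii)] We have $\|T_\B\|_p\le\|T_\G\|_p+d_n$, and
\[
\max\{d_n,\ n^{1-\frac m2}(R-d_n)\}\le\|T_\G\|_p\le n^{1-\frac m2}R+d_n .
\]
\item[(iii)] If $p\ge k$, then $\|F_\B\|_p^k\le\|F_\G\|_p^k+d_n$, and
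\[
\max\{d_n,\ R-d_n\}\le\|F_\G\|_p^k\le R .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $x\in\mathbb R^n$ and $z=|x|$. Theorem \ref{thm:great} gives $|\B|\le\G+\B^-$, so
\[
|\B x^k|\le\G z^k+\B^-z^k .
\]
If $\B^-=0$, this proves (i). In general, Lemmas \ref{lem:row}(i) and \ref{lem:schur} give $\|\B^-z^k\|_r\le d_n\|z^{[k]}\|_r$.

(ii) Take $r=p$. The first claim follows from $\|z^{[k]}\|_p\le\|z\|_2^{m-2}\|z\|_p$. The upper bound for $\|T_\G\|_p$ follows from this, \eqref{up} and
\[
n^{\frac1p}\|z\|_1^k\le n^{\frac m2}\|z\|_2^{m-2}\|z\|_p .
\]
For the lower bound, evaluate at $e_n$ and at $e$, using \eqref{low}.

(iii) Take $r=p/k$, and note that $\|F_\B(x)\|_p^k=\|\B x^k\|_r$ and $\|z^{[k]}\|_r=\|z\|_p^k$. This gives the first claim. The upper bound for $\|F_\G\|_p^k$ is Lemma \ref{lem:schur} with $c=R$. The lower bound again comes from $e_n$ and $e$.
\end{proof}

For the spectral radii, Theorem \ref{thm:dom} removes the error term above an explicit threshold, with no assumption on the signs of the entries.

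\begin{theorem}\label{thm:spec}
For every $d$,
\begin{equation}\label{add}
\rho(\G)\le\Lambda(d)\le\rho(\G)+d_n,\qquad
\rho_Z(\G)\le\Lambda_Z(d)\le\rho_Z(\G)+d_n .
\end{equation}
Moreover, every $\B\in\mathfrak S(d)$ with $\B\ne\G$ satisfies
\begin{itemize}
\item[(i)] $|\lambda|<\max\{\rho(\G),\ (m+7)d_n\}$ for all eigenvalues $\lambda$ of $\B$;
\item[(ii)] $|\lambda|<\max\{\rho(\G),\ 7d_n\}$ for all H-eigenvalues $\lambda$ of $\B$;
\item[(iii)] $|\mu|<\max\{\rho_Z(\G),\ 7d_n\}$ for all Z-eigenvalues $\mu$ of $\B$.
\end{itemize}
Consequently, $\Lambda(d)=\rho(\G)$ if $\rho(\G)\ge(m+7)d_n$, and $\Lambda_Z(d)=\rho_Z(\G)$ if $\rho_Z(\G)\ge7d_n$. In each case $\G$ is the only maximizer.
\end{theorem}

\begin{proof}
Let $\B\in\mathfrak S(d)$ and $\B x^k=\lambda x^{[k]}$ with $\|x\|_\infty=1$. Put $z=|x|$. Choose $y$ with $|y|=z$ and $y_ix_i^k=z_i^m$ for all $i$; it is real if $x$ is real. Then
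\begin{equation}\label{eig}
|\lambda|\,\|z\|_m^m=|\B(y,x,\dots,x)| .
\end{equation}
Similarly, scale a real eigenvector for a Z-eigenvalue $\mu$ so that $\|x\|_\infty=1$. Then $\B x^k=\mu\|x\|_2^{m-2}x$, and with $z=|x|$,
\begin{equation}\label{Zeig}
|\mu|\,\|z\|_2^m=|\B(x,\dots,x)| .
\end{equation}
By Theorem \ref{thm:great} and Lemmas \ref{lem:row}(i) and \ref{lem:schur}, the right sides of \eqref{eig} and \eqref{Zeig} are at most
\[
\G z^m+\B^-z^m\le\G z^m+d_n\|z\|_m^m .
\]
Since $\|z\|_m\le\|z\|_2$ and $\G\in\mathfrak S(d)$, Lemma \ref{lem:PF}(i) gives \eqref{add}.

For (i) and (ii), put $\kappa=1$ if $x$ is real and $\kappa=m+1$ otherwise. Suppose that $|\lambda|\ge\max\{\rho(\G),(\kappa+6)d_n\}$. Apply Lemma \ref{lem:row}(ii) at an index with $z_i=1$. As $\alpha_i\le\gamma_n$, we get
\[
|\lambda|\le\gamma_n\|z\|_1^k+2d_n .
\]
Thus \eqref{spread} holds, and Theorem \ref{thm:dom} gives
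\[
|\lambda|\,\|z\|_m^m\le\G z^m\le\rho(\G)\|z\|_m^m .
\]
Both inequalities must be equalities. The first implies $(\G-\B)z^m=0$, and the second implies $z>0$. Since $\G-\B\ge0$, we conclude that $\B=\G$, a contradiction.

For (iii), note that $\|x\|_2\ge1$, so Lemma \ref{lem:row}(ii) gives
\[
|\mu|\le|\mu|\,\|x\|_2^{m-2}\le\gamma_n\|z\|_1^k+2d_n .
\]
The same argument now applies to \eqref{Zeig}, with $\kappa=1$.
\end{proof}

Since $\G\ge d_1\mathcal E$, we have $\rho(\G)\ge n^kd_1$ and $\rho_Z(\G)\ge n^{m/2}d_1$. So the two exact formulas hold, in particular, when $d_n/d_1\le n^k/(m+7)$ and when $d_n/d_1\le n^{m/2}/7$, respectively. The following estimates need no restriction on $d$.

\begin{corollary}\label{cor}
Let $\Psi=n^kd_1+\frac nk\sum_{j=1}^nd_j/j^2+d_n$. Then
\begin{itemize}
\item[(i)] $|\Lambda(d)-R|\le d_n$ and $|\Lambda_Z(d)-n^{1-\frac m2}R|\le2d_n$;
\item[(ii)] $\Psi/8\le\Lambda(d)\le6\Psi$;
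\item[(iii)] $\Lambda(d)\le n^kd_1+(\frac nk+2)d_n$;
\item[(iv)] $\max\{n^{\frac m2}d_1,\,d_n\}\le\Lambda_Z(d)\le n^{\frac m2}d_1+3d_n$ if $m\ge4$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By Lemma \ref{lem:PF}, \eqref{up} and \eqref{low},
\begin{gather*}
\max\{d_n,\ R-d_n\}\le\rho(\G)\le R,\\
\max\{d_n,\ n^{1-\frac m2}(R-d_n)\}\le\rho_Z(\G)\le n^{1-\frac m2}R+d_n .
\end{gather*}
Combine these with \eqref{add}.

(ii) The same inequalities give $R/2\le\Lambda(d)\le2R$. Summation by parts shows that
\[
\sum_{j=1}^n\frac{\delta_j}j=\sum_{j=1}^n\frac{d_j}{j(j+1)}+\frac{d_n}{n+1}.
\]
By Lemma \ref{lem:est}(i), $R$ is therefore at least each of $n^kd_1$, $\frac n{2k}\sum_jd_j/j^2$ and $d_n$. Hence $\Psi\le4R$. The same lemma gives $\omega_j\le1+\frac{2n}{kj}$ for $j\ge2$, so
\[
R\le n^kd_1+\frac{2n}k\sum_j\frac{d_j}{j^2}+3d_n\le3\Psi .
\]

(iii), (iv) Since $\omega_j\le1+n/k$ for $j\ge2$, we have $R\le n^kd_1+(1+n/k)d_n$. Insert this in (i), and note that $n^{1-m/2}(1+n/k)\le\frac12+\frac13$ when $m\ge4$. The lower bounds in (iv) were observed above.
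\end{proof}

Our first example measures the gap between \eqref{SM1} and the best bounds.

\begin{example}\label{ex:gap}
Fix $m\ge3$ and let $n\to\infty$.
\begin{itemize}
\item[(i)] Let $d=(n^{-k},1,\dots,1)$. The two bounds in \eqref{SM1} are asymptotic to $n^{m-1}$ and $n^{m/2}$. However, $\Lambda(d)=n/k+O(1)$, and $\Lambda_Z(d)\le4$ if $m\ge4$.
\item[(ii)] Let the first $\lceil n/2\rceil$ entries of $d$ equal $n^{-k}$ and the others equal $1$. The first bound in \eqref{SM1} is at least $\lfloor n/2\rfloor^{m-1}$, whereas $\Lambda(d)\le4$.
\end{itemize}
\end{example}

\begin{proof}
In (i), $R=1+(1-n^{-k})\omega_2=n/k+O(1)$. In (ii), $R\le3$ by Lemma \ref{lem:est}(i). Apply Corollary \ref{cor}.
\end{proof}

The gap in (ii) has the largest possible order, because the first bound in \eqref{SM1} is at most $n^kd_n\le n^k\Lambda(d)$.

We next show that Theorem \ref{thm:spec} needs a threshold. For an $m$-element set $S\subseteq[n]$, let $\mathcal L_S$ be the Laplacian tensor of the single hyperedge $S$. Its diagonal entries indexed by $S$ equal $1$, its entries indexed by the orderings of $S$ equal $-1/k!$, and its other entries vanish. All its row sums are zero, and
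\[
(\mathcal L_Sx^k)_i=x_i^k-\prod_{j\in S\setminus\{i\}}x_j\qquad(i\in S).
\]

\begin{example}\label{ex:add}
Let $m$ be even, $n>m$, and $d=(n^{-m},\dots,n^{-m},1,\dots,1)$ with $m$ ones. Then $\rho(\G)\to1$ and $\Lambda(d)\to2$ as $n\to\infty$. So the coefficient of $d_n$ in the upper bound for $\Lambda(d)$ in \eqref{add} cannot be reduced.
\end{example}

\begin{proof}
We have $1\le\rho(\G)\le R\le n^{-1}+n^k/(n^k-m^k+1)$, which tends to $1$. Let $S$ consist of the last $m$ indices, and add $n^{-m}$ to each diagonal entry of $\mathcal L_S$ outside $S$. The resulting tensor lies in $\mathfrak S(d)$. It has the eigenvalue $2$, with an eigenvector equal to $(-1,1,\dots,1)$ on $S$ and to zero elsewhere. The claim follows from \eqref{add}.
\end{proof}

The threshold in Theorem \ref{thm:spec}(i) grows with $m$, unlike those in (ii) and (iii). This growth is necessary.

\begin{example}\label{ex:linear}
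Let $0<c<\pi^{-2}$. For every sufficiently large $m$, there are $n$ and $d$ such that
\[
\Lambda(d)>\rho(\G)>c\,m\,d_n .
\]
\end{example}

\begin{proof}
Fix $c'$ with $c<c'<\pi^{-2}$. Put $\lambda=c'm$ and $t=(1-1/\lambda)^{-1/k}$. For $i\in[m]$, let $\xi_i=\exp(2\pi\sqrt{-1}/k)$ if $i\le m/2$, and $\xi_i=1$ otherwise. The constants in the $O$-terms below depend only on $c'$.

On the polydisc $\{y\in\mathbb C^m:|y_i-\xi_i|\le1/k\}$, the products $P_i(y)=\prod_{j\ne i}y_j$ have modulus less than $3$. Using principal roots, consider the continuous map with components
\[
y\longmapsto\xi_i\,t\,\big(1-P_i(y)/\lambda\big)^{1/k}.
\]
These components equal $\xi_i(1+O(m^{-2}))$. For large $m$ the polydisc is therefore mapped into itself, and Brouwer's theorem gives a fixed point $y$. It satisfies
\begin{equation}\label{local}
(\lambda-1)y_i^k=\lambda-P_i(y)\qquad(i\in[m]).
\end{equation}
Since $y_j=\xi_j(1+O(m^{-2}))$, we have $P_i(y)=-1+O(m^{-1})$. Substituting this in the fixed point equation gives
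\[
y_i=\xi_i\,t\Big(1+\frac1{k\lambda}+O(m^{-3})\Big).
\]
Also $\frac1m\sum_i\re\xi_i=1-\pi^2m^{-2}+O(m^{-3})$. Hence, for large $m$,
\[
\eta:=\frac1m\sum_i\re y_i=t\Big(1+\frac{1/c'-\pi^2}{m^2}+O(m^{-3})\Big)>t .
\]
Fix such an $m$, and a number $t'$ with $t<t'<\eta$.

For $n>2m$, put $x=(1,\dots,1,y,\overline y)\in\mathbb C^n$. Let $S$ and $S'$ be the sets of positions of $y$ and $\overline y$. The coordinates of $x$ have the positive sum $s=n-2m+2m\eta$. Define
\[
\varepsilon=\lambda/s^k,\qquad \B=\varepsilon\mathcal E+\mathcal L_S+\mathcal L_{S'} .
\]
Each row of $\B$ has mean $\varepsilon$, and each off-diagonal entry is at most $\varepsilon$. So $\B\in\mathfrak S(d)$, where $d_i=1+\varepsilon$ on $S\cup S'$ and $d_i=\varepsilon$ elsewhere. By \eqref{local} and its conjugate, $\B x^k=\lambda x^{[k]}$. Thus $\Lambda(d)\ge\lambda$.

Let $z$ equal $t'$ on $S\cup S'$ and $1$ elsewhere. Then $\|z\|_1<s$, so $\varepsilon\|z\|_1^k<\lambda$. By \eqref{G},
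\[
(\G z^k)_i=
\begin{cases}
\varepsilon\|z\|_1^k,&i\notin S\cup S',\\
\varepsilon\|z\|_1^k+\omega\,(t')^k,&i\in S\cup S',
\end{cases}
\qquad \omega=\frac{n^k}{n^k-(2m)^k+1}.
\]
As $n\to\infty$, we have $\omega\to1$, while $(\lambda-1)(t')^k>\lambda$ because $t'>t$. So $\G z^k<\lambda z^{[k]}$ in every coordinate for large $n$, and Lemma \ref{lem:PF}(ii) gives $\rho(\G)<\lambda$. Finally, $\rho(\G)\ge\varepsilon n^k\to c'm$ and $d_n\to1$.
\end{proof}

The second bound in \eqref{SM1} is stated in \cite[Theorem 4.4(ii)]{SM2017} for all E-eigenvalues. We have considered only Z-eigenvalues because, in general, the diagonal gives no bound when the eigenvector may be complex.

\begin{example}\label{ex:E}
Let $m=4$, $n=2$, $0<t<1$ and $t\ne\frac13$. Let $\B$ have diagonal entries $1$ and all other entries $t$. Then $\B$ is a symmetric B tensor with the E-eigenvalue $(1-t)(1-2t)/(1-3t)$, which is unbounded as $t\to\frac13$.
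\end{example}

\begin{proof}
The row means are $(1+7t)/8>t$. Put $r=t/(1-3t)$, choose $s\in\mathbb C$ with $s^2=1+2r$, and let $x_1,x_2$ be the roots of $X^2-sX+r$. Then $x^\top x=1$, $x_i^3=(1+r)x_i-sr$ and $ts^2=(1-t)r$. Therefore
\[
(\B x^3)_i=(1-t)x_i^3+ts^3=(1-t)(1+r)x_i.\qedhere
\]
\end{proof}

We finish with the complementarity problem. Its solutions are nonnegative, so Theorem \ref{thm:great} gives the exact answer for every diagonal. For $1\le p\le\infty$, put
\[
K_p(d)=\max\{\|\G z^k\|_p:\ z\ge0,\ \|z\|_p=1\}.
\]
The cases $p=\infty,2,m$ of the next theorem are the optimal symmetric versions of the three parts of \cite[Theorem 4.6]{SM2017}.

\begin{theorem}\label{thm:tcp}
Let $1\le p\le\infty$.
\begin{itemize}
\item[(i)] If $\B\in\mathfrak S(d)$ and $x$ solves $TCP(\B,q)$, then
\[
\frac{\|(-q)_+\|_p}{K_p(d)}\le\|x\|_p^{m-1}.
\]
\item[(ii)] No smaller constant than $K_p(d)$ is valid in (i) for all $q$, even if $\B$ is required to be a B tensor with positive entries.
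\item[(iii)] We have $K_\infty(d)=R$, and
\[
\max\{d_n,\ n^{-\frac{m-2}p}(R-d_n)\}\le K_p(d)\le n^{-\frac{m-2}p}R+d_n .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $x\ge0$, Theorem \ref{thm:great} gives $-q\le\B x^k\le\G x^k$. The last vector is nonnegative, so $(-q)_+\le\G x^k$. Take $p$-norms.

(ii) Let $z$ attain $K_p(d)$. For $0<t<1$, the tensor $\B_t=(1-t)\G+t\mathcal D$ is a positive symmetric B tensor with diagonal $d$. The vector $z$ solves $TCP(\B_t,q_t)$ for $q_t=-\B_tz^k$, and $\|(-q_t)_+\|_p\to K_p(d)$ as $t\to0$.

(iii) For $p=\infty$, the maximum is attained at $e$ and equals the largest row sum $R$. For general $p$, the lower bound follows by evaluating at $e_n$ and at $n^{-1/p}e$, using \eqref{low}. The upper bound follows from \eqref{up}, since $\|z\|_1\le n^{1-1/p}$ and $\|z^{[k]}\|_p\le1$ when $\|z\|_p=1$.
\end{proof}

\end{document}
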